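# How Much Variance Reduction Do Factored Action Spaces Give for Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) by importance sampling (IS) has high variance when each action combines $D$ sub-actions. Rebello et al. (2023) proposed decomposed estimators for factored problems and stated that they never have more variance than IS. This fails for signed sub-rewards, so we look for the best statement of its kind. Let $\Gamma$ be the least constant such that some unbiased estimator has at most $\Gamma$ times the variance of IS on every factored problem. We study policies whose probabilities are the same in every state up to relabelling. With two factors, $\Gamma=1$. With four factors whose positive IS ratios are not constant, $\Gamma<1$. With three identical factors, $\Gamma<1$ exactly when a factor's largest trajectory ratio exceeds $5+2\sqrt6$ times its smallest positive one. We also find the exact exponential rate. For identical factors and horizon $T$,
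$$\log\Gamma=-T(D-2)\,(R_2-R_{2/D})+O(\sqrt T),$$
where $R_\alpha$ is the Rényi divergence between the sub-policies. An explicit estimator attains this rate using only total returns.

## 1. Introduction

OPE estimates the value of a new policy from data logged under an old one. It is used where trying the new policy is risky, as in treatment planning. The true value is then unavailable, which makes estimators hard to compare empirically. A guarantee that one estimator beats another on *every* problem is therefore valuable.

Rebello et al. (2023) offer such a guarantee for combinatorial actions. When dynamics, rewards and policies factorise, they weight each sub-reward by the IS ratio of its own factor. Their Theorem 3 states that, under some covariance conditions, this never increases variance, and they describe the improvement as "for free".

That theorem is false as stated (Example 1). In this paper, we determine how far any estimator can go towards it. IS has very large weights on some trajectories, but very small weights on others. A competitor must also win on problems whose rewards sit where the IS weights are small, and this limits what it can gain elsewhere. We make three contributions:

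- We show that the best guarantee over all unbiased estimators is the value $\Gamma$ of a finite convex program. For large samples, allowing bias does not improve it.
- We give a necessary and sufficient condition for $\Gamma<1$. With two factors, the setting of all the experiments in Rebello et al., IS is the only unbiased trajectory average that is never worse than IS on a simple class of problems.
- We determine the exponential rate of $\Gamma$, including for non-identical factors, and attain it with a new *tempered* decomposed estimator.

## 2. Related Work

**Variance Reduction in Off-Policy Evaluation.** Trajectory-wise and per-decision IS are described by Precup et al. (2000). Liu et al. (2020) show that per-decision and stationary weighting need not reduce variance. Their examples concern particular estimators, whereas we bound whole classes. Shimodaira (2000) raises IS ratios to a power to trade bias for variance. We combine such powers so that no bias arises.

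**Factored Actions.** Our structural conditions come from Tang et al. (2022). For additive slate rewards, Swaminathan et al. (2017) introduced the pseudoinverse weight, whose form our estimator generalises. Vlassis et al. (2021) improve its asymptotic variance with control variates. These results do not determine the best uniform variance ratio to IS. Product-form estimators (Kuntz et al., 2022) reduce variance by recombining independent factors across samples. They do not apply directly when the factors share an initial context, which the conditions of Tang et al. permit.

**Admissibility of Inverse Propensity Weighting.** Godambe and Joshi (1965) proved that the Horvitz–Thompson estimator is admissible among unbiased estimators of a finite population total. Karwa and Airoldi (2023) study its admissibility under interference. Closest to our method, Sussman and Airoldi (2017) and Kung and Sussman (2022) minimise prior-averaged variance over linear unbiased estimators in additive models. That is the inner problem in our duality argument. We are not aware of earlier versions of the threshold or the rate below.

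## 3. Preliminaries

**Factored Markov Decision Processes.** Consider a finite MDP with horizon $T$, discount $\gamma\in(0,1]$, any initial distribution, and actions $a=(a^1,\dots,a^D)\in\prod_d\mathcal A^d$, where $D\ge2$. The behaviour policy is $\pi_b$ and the evaluation policy is $\pi_e$. The problem is *factored* if there is an abstraction $\phi(s)=(z^1,\dots,z^D)$ such that, for both policies $\pi$,
$$\Pr(\phi(s')=z'\mid s,a)=\prod_d p^d(z'^d\mid z^d,a^d),\quad r(s,a)=\sum_d r^d(z^d,a^d),\quad \pi(a\mid s)=\prod_d\pi^d(a^d\mid z^d).\tag{1}$$
The sub-rewards $r^d$ are real-valued functions. The discounted return splits as $J=\sum_dJ^d$, and we estimate $V=\mathbb E_{\pi_e}J$.

**Assumption 1** (Fixed Profile). For each $d$ there are distributions $b_d>0$ and $e_d$ on $\mathcal A^d$ such that, at every $z^d$, some relabelling of $\mathcal A^d$ turns the pair $(\pi_b^d,\pi_e^d)$ into $(b_d,e_d)$.

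This covers all the experiments of Rebello et al. It also covers $\varepsilon$-greedy sub-policies under uniform logging, with any state-dependent greedy action. We fix $D$, $T$ and the pairs $(b_d,e_d)$, and a *problem* is any factored problem with these data. The factors are *identical* if the pairs coincide.

**Off-Policy Evaluation.** Let $x^d$ be the sequence of relabelled sub-actions in factor $d$, and let $x=(x^1,\dots,x^D)$. The symbol $\mathbb E$ refers to $\pi_b$, under which all the $x^d_t$ are independent. Put
$$\rho_d=\prod_{t=1}^T\frac{e_d(x^d_t)}{b_d(x^d_t)},\qquad \rho=\prod_d\rho_d,\qquad M_d=\mathbb E\rho_d^2,\qquad M=\prod_dM_d.$$
Given $N$ independent trajectories, $\hat V^{IS}$ averages $\rho J$. The decomposed estimator $\hat V^{DecIS}$ averages $\sum_d\rho_dJ^d$. Both are *trajectory averages*: they average a fixed statistic of one trajectory. An estimator $\hat V$ has **guarantee $G$** on a class of problems if, on each of them,
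$$\mathbb E(\hat V-V)^2\le G\cdot\mathbb V[\hat V^{IS}].$$
The pseudoinverse weight is $1+\sum_d(\rho_d-1)$. Its second moment, relative to that of $\rho$, is
$$\kappa=\frac{1+\sum_d(M_d-1)}{M},$$
so one might hope for a guarantee near $\kappa$.

**Example 1.** MDP-1 of Rebello et al. has $T=1$ and two binary factors, each with sub-rewards $(1,0)$. Take their policies $b_d=(0.5,0.5)$ and $e_d=(0.6,0.4)$. Add a constant $c$ to $r^1$ and subtract it from $r^2$. The total reward is unchanged, Eq. (1) holds, and their covariance conditions hold by independence. However,
$$N\,\mathbb V[\hat V^{IS}]=1.0944,\qquad N\,\mathbb V[\hat V^{DecIS}]=0.72+0.08c^2.$$
Thus DecIS has no finite guarantee. Their proof infers $\mathrm{Cov}(\rho r^1,\rho r^2)\ge0$ from $\mathrm{Cov}(r^1,r^2)\ge0$, which fails here for large $c$.

**Tree Problems.** Our lower bounds use the following family. A context $i$ is drawn uniformly from $\{1,\dots,n\}$, and $z^d_t$ records $(i,x^d_1,\dots,x^d_{t-1})$. The sub-policies are $b_d$ and $e_d$ everywhere. Reward is paid only at the last step, with $J^d=F_i^d(x^d)$ for arbitrary real tables $F_i^d$.

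These problems meet the covariance conditions of Rebello et al.: rewards at distinct times are uncorrelated, and each $\rho_d$ is uncorrelated with the ratios and rewards of other factors. When $n=1$ the factors are independent. Per-decision IS equals IS on tree problems, so our lower bounds also hold against that benchmark.

**Measures of Mismatch.** Let $\Lambda_d$ be the range of $\log(e_d/b_d)$ over the support of $e_d$. We call factor $d$ *graded* if $\Lambda_d>0$. Define
$$\beta_d(\alpha)=\sum_{a:\,e_d(a)>0}e_d(a)^\alpha b_d(a)^{1-\alpha},\qquad R_{\alpha,d}=\frac{\log\beta_d(\alpha)}{\alpha-1},\qquad \chi_d=(\log\beta_d)'.$$
Here $R_{\alpha,d}$ is the Rényi divergence, extended continuously to $\alpha=1$, and $M_d=\exp(TR_{2,d})$. We drop the index $d$ for identical factors.

## 4. Method

We first consider estimators that reweight the total return. Let $\mathcal F$ be the space of *additive* functions $f(x)=\sum_df^d(x^d)$.

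**Definition 1** (Valid Weights). A function $w(x)$ is *valid* if $\mathbb E[w\mid x^d]=\rho_d$ for every $d$. Equivalently, $\mathbb E[wf]=\mathbb E[\rho f]$ for all $f\in\mathcal F$. Let $\hat V^w$ average $wJ$, and let $\Gamma(w)\in[0,\infty]$ be the least constant such that
$$\mathbb E[w^2f^2]\le\Gamma(w)\,\mathbb E[\rho^2f^2]\quad\text{for all }f\in\mathcal F.$$
Finally, let $\Gamma$ be the minimum of $\Gamma(w)$ over valid weights.

Since $\rho$ is valid, $\Gamma\le1$. The minimum exists because the constraint for $f=1$ bounds $w$.

**Definition 2** (Tempered Decomposed IS). Put $\Delta=(\max_d\Lambda_d)\sqrt{T\log(4D)/2}$. For $\alpha\in[0,1]$, let
$$u_{d,\alpha}\ \propto\ \rho_d^\alpha\,\mathbf 1\{\rho_d>0,\ |\log\rho_d-T\chi_d(\alpha)|\le\Delta\},\qquad \mathbb E u_{d,\alpha}=1.$$
The tempered decomposed estimator uses the weight
$$w_\alpha=\sum_{j=1}^D\rho_j\prod_{d\ne j}u_{d,\alpha}-(D-1)\prod_{d=1}^Du_{d,\alpha}.$$

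Conditioning on $x^d$ shows that $w_\alpha$ is valid. Without the indicator, $\alpha=1$ gives IS and $\alpha=0$ gives the pseudoinverse weight. The estimator needs neither sub-rewards nor a transition model.

Our first theorem shows that nothing is lost by using valid weights.

**Theorem 1.** *If $w$ is valid and $\Gamma(w)\le1$, then $\hat V^w$ is unbiased with guarantee $\Gamma(w)$ on all problems, for every $N$. Conversely, consider any estimator that observes all sub-rewards and knows everything about the problem except the reward functions.*

*(a) If, for some $N$, it is unbiased with guarantee $G$ on all tree problems, then $G\ge\Gamma$.*

*(b) If it has guarantee $G$ on all tree problems for infinitely many $N$, then $G\ge\Gamma$, even if it is biased.*

*(c) If it is an unbiased trajectory average with guarantee $G\le1$ on tree problems with $n=1$, then $G+(1-G)\kappa\ge\Gamma$.*

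*Proof Sketch.* We draw the tables from a Gaussian prior and add large constants that sum to zero over the factors. These constants leave IS unchanged but hide the individual sub-rewards. An information inequality and the minimax theorem then produce a valid weight. The full proof is in Appendix A.

Part (c) carries our conclusions over to trajectory averages on fully independent factors. Once two factors have $e_d\ne b_d$ we have $\kappa<1$, so $\Gamma=1$ forces $G=1$. For identical factors, Theorem 4 below gives $\kappa/\Gamma\le D\exp(-TR_2)$.

We next decide when a strict improvement can be guaranteed.

**Theorem 2.** *$\Gamma<1$ if and only if at least four factors are graded or*
$$\sum_d\tanh^2(T\Lambda_d/2)>2.$$

In particular, $\Gamma=1$ when $D=2$, and $\Gamma=1$ for every $D$ when $\pi_e$ is deterministic. For three identical factors, $\Gamma<1$ exactly when $\exp(T\Lambda)>5+2\sqrt6$.

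*Proof Sketch.* By duality, $\Gamma=1$ exactly when some nonzero sum of squares of additive functions becomes additive after multiplication by $\rho$. Four graded factors rule this out. With three, the question reduces to one quadratic identity. The full proof is in Appendix B.

The equality $\Gamma=1$ still allows an estimator that ties with IS on some problems and wins on others. With two factors, no unbiased trajectory average does even this.

**Theorem 3.** *Let $D=2$ and $e_1,e_2>0$. If an unbiased trajectory average has guarantee $1$ on tree problems with $n=1$, then it equals $\hat V^{IS}$ on those problems.*

*Proof Sketch.* We apply the limiting-prior method of Blyth (1951) to the prior from Theorem 1. The full proof is in Appendix C.

We now quantify the best improvement. For $\lambda\in[0,1]$, define
$$\psi_d(\lambda)=(1-\lambda)\big(R_{2,d}-R_{2\lambda/(1+\lambda),\,d}\big),\qquad \mathcal E=\min_j\ \min_{\substack{\lambda_d\ge0\\ \sum_{d\ne j}\lambda_d=1}}\ \sum_{d\ne j}\psi_d(\lambda_d).$$

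**Theorem 4.** *For every $D\ge2$, every $T$ and every profile,*
$$\exp(-T\mathcal E)\ \le\ \Gamma\ \le\ 16D^3\exp(-T\mathcal E+5\Delta).$$
*For identical factors, $\mathcal E=(D-2)(R_2-R_{2/D})$, and the upper bound holds for $\Gamma(w_{2/D})$.*

*Proof Sketch.* A valid weight must preserve the marginal of one factor $j$, and must stay small wherever the ratio of any other factor is small. Hölder's inequality combines these requirements. The tempered ratios are nearly extremal for it. The full proof is in Appendix D.

For identical graded factors, the bounds on $\log\Gamma$ agree to leading order as either $T$ or $D$ grows. The rate suggested by $\kappa$ is $(D-1)R_2$. Of this, exactly $R_2+(D-2)R_{2/D}$ cannot be guaranteed.

Rebello et al. pursue two goals: to pay for the mismatch of only one factor, and never to lose to IS. Every valid weight has $\mathbb Ew^2\ge\max_dM_d$ by Jensen's inequality. The same analysis shows when a weight can come close to this bound while meeting the second goal.

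**Corollary 1.** *Fix $D$ identical factors with $e>0$, and let $T\to\infty$.*

*(a) If $(D-2)R_2>2\,\mathrm{KL}(b\|e)$, then $\Gamma(w_0)\to0$ and $\mathbb Ew_0^2\le8D^2\exp(TR_2)$.*

*(b) If $(D-2)R_2<2\,\mathrm{KL}(b\|e)$, there is $c>0$, independent of $T$, such that every valid $w$ with $\Gamma(w)\le1$ has $\mathbb Ew^2\ge\exp(T(R_2+c))$.*

The signs of the sub-rewards matter when they are logged. Suppose that every $J^d\ge0$, and put $\bar\kappa=\sum_dM_d/M$. Cauchy–Schwarz gives
$$\mathbb E\Big(\sum_d\rho_dJ^d\Big)^2\le\bar\kappa\sum_d\frac M{M_d}\mathbb E(\rho_dJ^d)^2=\bar\kappa\sum_d\mathbb E(\rho J^d)^2\le\bar\kappa\,\mathbb E(\rho J)^2.$$
So DecIS does have guarantee $\bar\kappa$ on such problems, provided $\bar\kappa\le1$. Nonnegativity alone does not help weights applied to the total return, since the second-moment lower bound in Theorem 4 uses only nonnegative functions of a single factor.

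When Assumption 1 is relaxed, four graded factors still suffice for a strict gain. Suppose that at each possible last state, at least four sub-policy pairs are graded. Given the past, $J$ is additive in the last action. Replacing the last IS ratio by an optimal one-step valid weight therefore gives an unbiased estimator with guarantee below $1$.

## 5. Worked Examples

Rebello et al. use three policy pairs with uniform logging: $b=(0.5,0.5)$ and $e=(p,1-p)$. At their value $D=2$, Theorem 2 gives $\Gamma=1$ for each pair and every horizon. The table evaluates our formulas for more factors; no simulation is involved.

| $p$ | $R_2$ | First $T$ with $\Gamma<1$, $D=3$ | $\mathcal E$, $D=3$ | $\mathcal E$, $D=4$ | Least $D$ in Corollary 1(a) |
|---|---|---|---|---|---|
| 0.6 | 0.039 | 6 | 0.026 | 0.058 | 4 |
| 0.8 | 0.307 | 2 | 0.171 | 0.404 | 4 |
| 0.95 | 0.593 | 1 | 0.192 | 0.524 | 5 |

At $p=0.95$ and $D=4$, for instance, $\kappa$ suggests the rate $3R_2=1.78$. The best rate that can be guaranteed is $0.52$.

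## 6. Conclusion

Factorisation can improve on IS uniformly over rewards and dynamics, but this never happens with two graded factors and always happens with four. For identical factors, the optimal rate comes from tempering the other factors' ratios to the power $2/D$.

The exact rate relies on Assumption 1, and our upper bounds compare with trajectory-wise IS. The rate under state-dependent mismatch, and the best guarantee relative to self-normalised IS, remain open.

## Appendix A. Proof of Theorem 1

### A.1 Valid Weights

Before running either policy, draw the initial state and an independent successor from $p^d(\cdot\mid z^d,a^d)$ for every $(d,t,z^d,a^d)$. By Eq. (1), following these draws reproduces the law of the abstract trajectory. Given the draws, $J^d$ is a fixed function of $x^d$, and $x$ has its product law.

Hence $\mathbb E[wJ]=\mathbb E[\rho J]=V$ and $\mathbb E[w^2J^2]\le\Gamma(w)\mathbb E[\rho^2J^2]$. Subtracting $V^2$ and using $\Gamma(w)\le1$ proves the first claim.

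### A.2 A Prior on Tree Problems

Let $f_1,\dots,f_K$ span $\mathcal F$, and fix decompositions $f_k=\sum_df_k^d$. Write $\mathbf f=(f_k)_k$, $\mathbf f^d=(f^d_k)_k$ and $q=|\mathbf f|^2>0$. We call such a $q$ a *spanning sum of squares*.

Represent the functional $f\mapsto\mathbb E[\rho f]$ in the inner product $\mathbb E[fg/q]$ on $\mathcal F$. This gives $\ell=\zeta\cdot\mathbf f\in\mathcal F$ such that $w=\ell/q$ is valid. Put
$$I=\mathbb E[w^2q]=\mathbb E[\rho\ell]>0.$$

Independently for each context, draw a standard Gaussian $Z_i\in\mathbb R^K$ and $C_i\sim\mathcal N(0,\tau^2\Pi)$. Here $\Pi$ projects $\mathbb R^D$ onto the vectors with zero sum. Set
$$F_i^d=(Z_i+\theta\zeta)\cdot\mathbf f^d+C_i^d,\qquad S=\sum_{i=1}^n\zeta\cdot Z_i,$$
with $\theta=0$ except in part (b). Then
$$V=\theta I+\frac1n\sum_iZ_i\cdot\mathbb E[\rho\mathbf f].\tag{2}$$
Write $\mathcal D$ for the data. Write $\mathbf E$ and $\|\cdot\|$ for expectation and $L^2$ norm over the prior and the data together.

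**Lemma 1.** *Let $\theta=0$. For $n=N=1$, the variable $U=\mathbf E[S\mid\mathcal D]$ satisfies $\|U-wJ\|\le c/\tau$, with $c$ independent of $\tau$. For all $n$ and $N$,*
$$\|\mathbf E[S\mid\mathcal D]\|^2\le N(\sqrt I+c/\tau)^2+N^3|\zeta|^2/n.$$

*Proof.* Take $n=N=1$ and condition on $x$. Let $\zeta_\perp=\zeta-w(x)\mathbf f(x)$, so that $S=wJ+\zeta_\perp\cdot Z$. The vector $v=(\zeta_\perp\cdot\mathbf f^d(x^d))_d$ has sum $\ell-wq=0$.

The Gaussian variable $\zeta_\perp\cdot Z-v\cdot C/\tau^2$ has covariance $v^d-(\Pi v)^d=0$ with each observed $J^d$. It is therefore independent of them, and
$$U-wJ=\mathbf E[v\cdot C/\tau^2\mid\mathcal D].$$
This has norm at most $\max_x|v|/\tau$. Also $\|wJ\|^2=\mathbb E[w^2q]=I$.

In general, condition on the sampled contexts. Unvisited contexts contribute nothing to $\mathbf E[S\mid\mathcal D]$. If the sampled contexts are distinct, it is a sum of $N$ independent copies of the centred variable $U$. Otherwise its conditional second moment is at most $N|\zeta|^2$, and this case has probability at most $N^2/n$. ∎

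### A.3 The Information Inequality

We claim that
$$\mathbb E[w^2q]\le G'\,\mathbb E[\rho^2q],\tag{3}$$
where $G'=G$ in parts (a) and (b), and $G'=G+(1-G)\kappa$ in part (c).

**Part (a).** Unbiasedness and Eq. (2) give $\mathbf E[\hat VS]=\mathbf E[VS]=I$. Hence
$$I\le\|\hat V\|\,\|\mathbf E[S\mid\mathcal D]\|.\tag{4}$$
The guarantee gives $\|\hat V\|^2\le(G/N)\mathbb E[\rho^2q]+\|V\|^2$, and $\|V\|\to0$ as $n\to\infty$. Letting $n,\tau\to\infty$ in Lemma 1 proves Eq. (3).

**Part (b).** Draw $\theta\sim\mathcal N(0,\sigma^2)$ independently, and put $\Xi=S-\theta/\sigma^2$. This Gaussian variable is uncorrelated with every $Z_i+\theta\zeta$ and every $C_i$. It is therefore independent of $\mathcal D$, which gives
$$I=\mathbf E[(\hat V-\theta I)\Xi]\le\|\hat V-\theta I\|\,\|\mathbf E[\Xi\mid\mathcal D,\theta]\|.$$
Given $\theta$, its contribution can be subtracted from the data. So $\mathbf E[S\mid\mathcal D,\theta]$ is independent of $\theta$ and obeys the bound in Lemma 1. By Eq. (2), $\|V-\theta I\|\to0$ as $n\to\infty$. Letting $n,\tau\to\infty$ and using the guarantee, we obtain
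$$I^2\le\frac GN\big(\mathbb E[\rho^2q]+\sigma^2\mathbb E[\rho^2\ell^2]\big)\big(NI+\sigma^{-2}\big).$$
Take $\sigma^2=N^{-1/2}$ and let $N\to\infty$.

**Part (c).** For a trajectory average we may take $N=n=1$. The guarantee gives
$$\|\hat V\|^2\le G\,\mathbb E[\rho^2q]+(1-G)\sum_k(\mathbb E[\rho f_k])^2.$$
By Eq. (4) with $\tau\to\infty$, it suffices to prove $(\mathbb E[\rho f])^2\le\kappa\,\mathbb E[\rho^2f^2]$ for additive $f$.

Under the product law $\tilde{\mathbb E}[\cdot]=\mathbb E[\rho^2\,\cdot]/M$, the variables $h_d=M_d/\rho_d$ have mean $1$ and second moment at most $M_d$. Additivity gives
$$\mathbb E[\rho f]=\tilde{\mathbb E}\Big[f\prod_dh_d\Big]=\tilde{\mathbb E}\Big[f\Big(1+\sum_d(h_d-1)\Big)\Big],$$
and Cauchy–Schwarz gives the required bound.

### A.4 One Weight for All Priors

Let $\mathcal K$ be the convex hull of $\{f^2:f\in\mathcal F,\ \mathbb Ef^2=1\}$, which is compact. Fix a spanning sum of squares $q_0$. For $\delta>0$, define
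$$\Phi(w,q)=\mathbb E[(w^2-G'\rho^2)(q+\delta q_0)].$$
This function is continuous, convex in the valid weight $w$, and affine in $q\in\mathcal K$. The minimax theorem (Sion, 1958) therefore gives $\inf_w\max_q\Phi=\sup_q\inf_w\Phi$. The right side is at most $0$ by Eq. (3), since $q+\delta q_0$ is a spanning sum of squares.

Choose a valid $w_\delta$ with $\max_q\Phi(w_\delta,q)\le\delta$. Taking $q=1$ shows that $w_\delta$ stays bounded as $\delta\to0$. Any limit point $w$ is valid and has $\Gamma(w)\le G'$. ∎

## Appendix B. Proof of Theorem 2

If $\Gamma(w)<\infty$, then $w=0$ wherever $\rho=0$, as we see by taking $f=\mathbf 1\{\rho_d=0\}$. We therefore work on the product set $\{\rho>0\}$. A *certificate* is a nonzero sum $q$ of squares of additive functions such that $\rho q$ is additive on this set.

**Lemma 2.** *$\Gamma=1$ if and only if a certificate exists.*

*Proof.* Let $q$ be a certificate and $w$ a valid weight with $\Gamma(w)<\infty$. Then $\mathbb E[(w-\rho)\rho q]=0$, so $\mathbb E[w^2q]\ge\mathbb E[\rho^2q]>0$. Thus $\Gamma(w)\ge1$.

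Conversely, let $h$ range over the functions orthogonal to $\mathcal F$. The quadratic forms $f\mapsto\mathbb E[\rho hf^2]$ on $\mathcal F$ form a linear space. If one of them is positive definite, the valid weight $\rho-\delta h$ has $\Gamma(\rho-\delta h)<1$ for small $\delta>0$.

Otherwise, separate this space from the open cone of positive definite forms. We obtain a nonzero positive semidefinite tensor $\sum_kf_k\otimes f_k$ that annihilates the space. Then $q=\sum_kf_k^2$ is nonzero and $\mathbb E[h\rho q]=0$ for all $h\perp\mathcal F$. Hence $\rho q\in\mathcal F$. ∎

Put $\eta_d=\tanh(T\Lambda_d/2)$. Let $y_d$ be the positive multiple of $1/\rho_d$ whose extreme values are $1\pm\eta_d$. An ungraded factor has $y_d=1$.

### B.1 Constructing a Certificate

Suppose that the graded factors lie among $1,2,3$ and that $\sum_d\eta_d^2\le2$. If $D=2$, set $y_3=1$ and $\eta_3=0$. Let $q=2(y_1y_2+y_1y_3+y_2y_3)$. Then $\rho q$ is proportional to $1/y_1+1/y_2+1/y_3$, which is additive. Moreover,
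$$q=\Big(1-\sum_{d=1}^3y_d\Big)^2+\sum_{d=1}^3\big(\eta_d^2-(y_d-1)^2\big)+\Big(2-\sum_{d=1}^3\eta_d^2\Big).$$
Each term after the first is a nonnegative function of at most one factor, and so is the square of an additive function. Thus $q$ is a certificate.

### B.2 Ruling Out Certificates

Any certificate has the form $q=(\sum_d\ell_d)\prod_dy_d$, with $\ell_d$ a function of $x^d$. For each graded $d$, choose two values of $x^d$ with different $y_d$. Let $\partial_d$ take the difference between these two values and divide by the difference in $y_d$. Put $c_d=\partial_d(\ell_dy_d)$.

The function $q$ is a sum of functions of at most two factors. So for any set $A$ of three graded factors, $\prod_{d\in A}\partial_d$ annihilates $q$. After dividing by $\prod_{d\notin A}y_d$, this says
$$\sum_{d\in A}c_d+\sum_{d\notin A}\ell_d(x^d)=0\quad\text{for all }x.\tag{5}$$
In particular, $\ell_d$ is constant for $d\notin A$.

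**Four or more graded factors.** Every $d$ lies outside some such $A$. Hence all the $\ell_d$ are constant, and $c_d=\ell_d$. Eq. (5) gives $q=0$, a contradiction.

**Exactly three graded factors, with $\sum_d\eta_d^2>2$.** This is the only remaining case, since each $\eta_d<1$. Let $A=\{1,2,3\}$, and absorb the other, constant, $\ell_d$ into $\ell_1$.

Now $c_1+c_2+c_3=0$ for every choice of pairs, so each $c_d$ is independent of its pair. The function $(\ell_d-c_d)y_d$ therefore agrees at any two points with different $y_d$. It must be a constant $a_d$, and so
$$q=a_1y_2y_3+a_2y_1y_3+a_3y_1y_2.$$

Restrict to a product set of eight points on which $y_d=1\pm\eta_d$. There, additive functions are affine in $(y_1,y_2,y_3)$, and the multilinear monomials are linearly independent. With $t_d=1-\eta_d^2>0$, we also have $y_d^2=2y_d-t_d$.

Define a linear functional by $L(1)=1$, $L(y_d)=t_d$ and $L(y_dy_{d'})=0$ for $d\ne d'$. Then $L(q)=0$, while
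$$L\Big(\Big(g_0+\sum_dg_dy_d\Big)^2\Big)=\Big(1-\sum_dt_d\Big)g_0^2+\sum_dt_d(g_0+g_d)^2.$$
This form is positive definite because $\sum_dt_d<1$. Every square in $q$ therefore vanishes on the eight points. Hence all $a_d=0$ and $q=0$, again a contradiction. ∎

## Appendix C. Proof of Theorem 3

Let $g(x,u,v)$ be the statistic being averaged, where $(u,v)=(J^1,J^2)$. Unbiasedness and the guarantee give $\mathbb Eg^2\le\mathbb E[\rho^2J^2]$ for all tables. Constant tables then give $|g(x,u,v)|\le B|u+v|$ for some $B$.

We first show that $g$ is continuous. In the identity $\mathbb Eg=V$, take a mixed difference in the two table entries $F^1(x^1)$ and $F^2(x^2)$. Only the term at $x$ depends on both entries, and $V$ is linear. Hence
$$g(x,u,v)-g(x,u',v)=g(x,u,-u')-g(x,u',-u').$$
The right side has absolute value at most $B|u-u'|$. The same argument applies to $v$.

Now use the prior of Appendix A.2 with $n=N=1$. As spanning functions, take $\mathbf 1\{x^d=y\}/\sqrt{\rho_d(y)}$ for all $d$ and $y$, each assigned to factor $d$. Then $q=1/\rho_1+1/\rho_2$, $\ell=\rho_1+\rho_2$ and $w=\rho$.

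The difference $k=g-\rho J$ has mean zero for every table, so $\mathbf E[kU]=\mathbf E[kS]=0$. The second-moment inequality gives
$$\|k\|^2\le-2\mathbf E[k\rho J]=2\mathbf E[k(U-\rho J)].$$
By Lemma 1, $\|k\|^2=O(\tau^{-2})$.

Given $x$, the pair $(u,v)$ is a centred Gaussian with covariance $\mathrm{diag}(1/\rho_1,1/\rho_2)+\tau^2\Pi$. Its determinant is $O(\tau^2)$ and its inverse is bounded. On any fixed disc, the density is thus at least a constant times $1/\tau$. The integral of $k(x,\cdot,\cdot)^2$ over the disc is therefore $O(1/\tau)$, and hence zero. By continuity, $k=0$ everywhere. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

Throughout, $\alpha=2\lambda/(1+\lambda)$, so that $\lambda(2-\alpha)=\alpha$. By definition,
$$\psi_d(\lambda)=(1-\lambda)R_{2,d}+(1+\lambda)\log\beta_d(\alpha).\tag{6}$$
The last term is the perspective of the convex function $\log\beta_d$, evaluated at $(2\lambda,1+\lambda)$. So $\psi_d$ is convex. For identical factors, $\lambda_d=1/(D-1)$ is therefore optimal. This gives $\alpha=2/D$ and the stated formula for $\mathcal E$.

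### D.1 Lower Bound

Let $w$ be valid with $\Gamma(w)<\infty$, and recall that $w$ vanishes where $\rho=0$. Fix $j$ and numbers $\lambda_d\ge0$ for $d\ne j$, with sum $\mu\le1$. On $\{\rho_d>0\}$ put
$$q_d=M_d\,\beta_d(\alpha_d)^{-T}\rho_d^{\alpha_d-2},\qquad Q=\prod_{d\ne j}q_d^{\lambda_d}.$$
The function $\sqrt{q_d}$, extended by zero, is additive, and $\mathbb E[\rho^2q_d]=M$. Thus $\mathbb E[w^2q_d]\le\Gamma(w)M$. Hölder's inequality gives
$$\mathbb E[w^2Q]\le(\Gamma(w)M)^\mu(\mathbb Ew^2)^{1-\mu}.$$

By Eq. (6), $\mathbb E[q_d^{-\lambda_d};\rho_d>0]=\exp(T\psi_d(\lambda_d))/M_d$. Cauchy–Schwarz conditional on $x^j$ then gives
$$\rho_j^2=\mathbb E[w\mid x^j]^2\le\mathbb E[w^2Q\mid x^j]\prod_{d\ne j}\frac{\exp(T\psi_d(\lambda_d))}{M_d}.$$
Taking expectations and combining the two inequalities, we obtain
$$\Gamma(w)^\mu\Big(\frac{\mathbb Ew^2}M\Big)^{1-\mu}\ge\exp\Big(-T\sum_{d\ne j}\psi_d(\lambda_d)\Big).\tag{7}$$
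The case $\mu=1$ proves the lower bound.

### D.2 Tempered Ratios

Let $\sigma_d=e_d^\alpha b_d^{1-\alpha}/\beta_d(\alpha)$ on the support of $e_d$. The mean of $\log(e_d/b_d)$ under $\sigma_d$ is $\chi_d(\alpha)$. Differentiating Eq. (6), define
$$k_d=-\psi_d'(\lambda)=R_{2,d}-\log\beta_d(\alpha)-(2-\alpha)\chi_d(\alpha),$$
$$\nu_d=\psi_d(\lambda)+\lambda k_d=R_{2,d}+\log\beta_d(\alpha)-\alpha\chi_d(\alpha).$$
We have $k_d=\mathrm{KL}(\sigma_d\|\tilde e_d)\ge0$, where $\tilde e_d\propto e_d^2/b_d$. Since $\psi_d(1)=0$, it follows that $\psi_d\ge0$ and $\nu_d\ge0$.

The normalising constant in Definition 2 is $\beta_d(\alpha)^T\omega_d$, where $\omega_d$ is the probability of its indicator under $\sigma_d^{\otimes T}$. By Hoeffding (1963), a sum of $T$ independent terms, each of range $\Lambda_d>0$, deviates from its mean by more than $\Delta$ with probability at most $2\exp(-2\Delta^2/(T\Lambda_d^2))$. So $\omega_d\ge1-1/(2D)$, and this is trivial when $\Lambda_d=0$. It follows that $\prod_d\omega_d^{-2}\le4$.

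Write $u=u_{d,\alpha}$. Using $\mathbb Eu^2\le\max u$ and the window on $\log\rho_d$, we get
$$\frac{\mathbb Eu^2}{M_d}\le\omega_d^{-1}\exp(-T\nu_d+\alpha\Delta),\qquad u^2\le\omega_d^{-2}\exp\big(T(k_d-\nu_d)+2\Delta\big)\rho_d^2.$$
Consider any product $P=\prod_{d\in A}u_{d,\alpha_d}\prod_{d\notin A}\rho_d$ with $A$ nonempty. By independence, for every factor $i$,
$$\mathbb E[P^2\mid x^i]\le4\exp\Big(T\max_{d\in A}k_d-T\sum_{d\in A}\nu_d+\Big(2+\sum_{d\in A}\alpha_d\Big)\Delta\Big)\,\mathbb E[\rho^2\mid x^i].\tag{8}$$

### D.3 Upper Bound

For each $j$, choose a minimiser $(\lambda_d^j)_{d\ne j}$ in the definition of $\mathcal E$, with value $\mathcal E_j\ge\mathcal E$. Let $k^j=\max_{d\ne j}k_d(\lambda^j_d)$.

If $\lambda_d^j>0$, then $k_d(\lambda_d^j)=k^j$. Otherwise, moving a little mass from $d$ to a maximising index would lower the objective. Consequently,
$$\sum_{d\ne j}\nu_d(\lambda_d^j)=\mathcal E_j+k^j.\tag{9}$$

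Let $u_d^j$ be the tempered ratio for $\lambda_d^j$, and put $P_j=\prod_{d\ne j}u_d^j$. Choose an index $o$ minimising $k^o$, and set
$$w=\rho_oP_o+\sum_{j\ne o}(\rho_j-u_j^o)P_j.$$
Given $x^i$, the first term has mean $\rho_o$ if $i=o$, and mean $u_i^o$ otherwise. The $j$-th summand has mean $\rho_j-u_j^o$ if $i=j$, and mean $0$ otherwise. So $w$ is valid. For identical factors and uniform minimisers, it equals $w_{2/D}$.

This weight is a signed sum of $2D-1$ products, and we apply Eq. (8) to each.

- For $\rho_jP_j$, Eq. (9) and $\sum_d\alpha_d\le2$ bound the multiplier by $4\exp(-T\mathcal E_j+4\Delta)$.
- For $u_j^oP_j$, the extra factor has $k_j(\lambda^o_j)\le k^o\le k^j$, $\nu_j\ge0$ and $\alpha_j\le1$. The multiplier is at most $4\exp(-T\mathcal E_j+5\Delta)$.

Hence, for every $i$,
$$\mathbb E[w^2\mid x^i]\le16D^2\exp(-T\mathcal E+5\Delta)\,\mathbb E[\rho^2\mid x^i].$$

Finally, write an additive function as $f=\sum_if^i$, moving constants so that $\mathbb E[\rho^2f^i]=0$ for $i\ge2$. Independence gives $\mathbb E[\rho^2f^2]=\sum_i\mathbb E[\rho^2(f^i)^2]$. Therefore
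$$\mathbb E[w^2f^2]\le D\sum_i\mathbb E[w^2(f^i)^2]\le16D^3\exp(-T\mathcal E+5\Delta)\,\mathbb E[\rho^2f^2].\qquad∎$$

### D.4 Proof of Corollary 1

At $\lambda=0$, full support gives $\nu=\psi(0)=R_2$ and $k=R_2+2\,\mathrm{KL}(b\|e)$.

For (a), apply Eq. (8) to the $2D-1$ products in $w_0$ and finish as in Appendix D.3. This gives
$$\Gamma(w_0)\le16D^3\exp\big(-T[(D-2)R_2-2\,\mathrm{KL}(b\|e)]+2\Delta\big)\to0.$$
Each product has second moment at most $2\exp(TR_2)$, which proves the bound on $\mathbb Ew_0^2$.

For (b), let $\varphi(\lambda)=\psi(\lambda)/(1-(D-1)\lambda)$ for $\lambda<1/(D-1)$. If $\Gamma(w)\le1$, then Eq. (7) with all $\lambda_d=\lambda$ gives
$$\mathbb Ew^2\ge\exp\big(TDR_2-T(D-1)\varphi(\lambda)\big).$$
We have $\varphi(0)=R_2$ and $\varphi'(0)=(D-2)R_2-2\,\mathrm{KL}(b\|e)<0$. A small fixed $\lambda>0$ proves the claim. ∎
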